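# FACETS OF COLUMN CONSTRAINED ORBITOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Column constrained orbitopes are the convex hulls of binary matrices with lexicographically sorted columns and exactly $k$ ones per column. Hojny, Pfetsch, and Schmitt asked for a complete description in the original space. We show that, when $k$ is unbounded, the facets are already universal for two columns: every rational polytope is projectively equivalent to a face figure, with polynomial overhead, and the membership problem is P-complete. If the two columns must also have disjoint supports, we give a complete description and a near-linear separation algorithm. For partitions into $n$ parts of equal size, we obtain an explicit description for $n\le 3$, whereas for each fixed $n\ge 4$ every rational polytope occurs as a face figure of a face.

## 1. Introduction

Integer programs that assign objects to interchangeable classes contain many copies of each solution, and a branch-and-bound method may have to examine all of them. A standard example is balanced graph partitioning, in which $m=kn$ nodes are distributed among $n$ parts of size $k$. A solution is a binary $m\times n$ matrix with one 1-entry per row and $k$ per column, and the order of its columns is irrelevant. One may therefore require the columns to be lexicographically non-increasing. The strongest inequalities expressing this requirement are the facets of the convex hull of the sorted matrices, which is called an *orbitope*.

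Without column sums, these facets are known in two main cases. Kaibel and Pfetsch [10] described the orbitopes with at most, or exactly, one 1-entry per row; see also Faenza and Kaibel [4]. Kaibel and Loos [9] described the orbitope with two columns and no further constraints. Lexicographic intervals in a box have explicit descriptions as well; see Gupte [7].

Hojny, Pfetsch, and Schmitt [8] added the column sums. With $[m]:=\{1,\dots,m\}$, their *column constrained orbitope* is

$$C^{=k}_{m,n}:=\operatorname{conv}\Big\{X\in\{0,1\}^{m\times n}: X \text{ has sorted columns},\ \sum_{i=1}^m X_{i,j}=k,\ j\in[n]\Big\}.$$

They adapted an algorithm of Loos [12] to optimize over it in polynomial time, described it for $k=1$, and gave a compact extended formulation for $n=2$. Their experiments use the polytope

$$P_{m,k}:=\operatorname{conv}\big\{X\in C^{=k}_{m,2}\cap\{0,1\}^{m\times2}: X_{i,1}+X_{i,2}\le1,\ i\in[m]\big\}.$$

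Imposed on adjacent columns, it gives a relaxation of the *balanced partitioning orbitope* $B_{k,n}$, the convex hull of those vertices of $C^{=k}_{kn,n}$ that have one 1-entry per row. The extended formulations proved too large in practice, and [8] closes by asking for separation schemes and a complete description in the original space. The usual argument against such descriptions, due to Karp and Papadimitriou [11], needs an NP-hard optimization problem and does not apply.

We address this question for all three families, with $k$ part of the input. In Section 2 we show that every rational polytope $Q$ is projectively equivalent to a face figure of some $C^{=k}_{m,2}$, where $m$ is polynomial in the encoding length of the vertices of $Q$. A list of the facets for two columns would thus contain a list of the facets of every rational polytope. In Section 3 we give a complete description of $P_{m,k}$ that can be separated with $\mathcal O(m\log m)$ arithmetic operations. Section 4 locates the boundary between these two behaviors for $B_{k,n}$: it lies between three and four parts. Section 5 derives consequences for coefficients and separation.

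Universality theorems are known for the faces of traveling salesman polytopes [1] and for three-way transportation polytopes [2], where integer optimization is NP-hard. The polytope $C^{=k}_{m,2}$, in contrast, is the convex hull of $m+1$ polytopes with totally unimodular descriptions [8].

## 2. Column Constrained Orbitopes

The *normal cone* of a face $F$ of a polytope $P$ consists of the linear objectives whose maximum over $P$ is attained on all of $F$. The *face figure* $P/F$ is a cross-section of the tangent cone of $P$ at $F$, taken modulo the directions of $F$. Its facets correspond to the facets of $P$ containing $F$; see [14]. For an integer matrix $A$ with $d\geq1$ columns, let

$$K_A:=\{\gamma\in\mathbb R^d:\gamma\ge0,\ A\gamma=0\}.$$

**Lemma 1.** *From the vertices of a rational polytope $Q$ one can compute in polynomial time a matrix $A$ with entries in $\{0,\pm1,2\}$ and the following property. If the normal cone of a face $F$ of $P$, modulo its lineality space, is linearly isomorphic to $K_A$, then $P/F$ is projectively equivalent to $Q$.*

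*Proof.* Let the rows of an integer matrix $A$ span the affine dependencies among the vertices of $Q$. Then $K_A$ consists of the slack vectors of the valid inequalities of $Q$, so it is dual to the cone over $Q$. The normal cone modulo lineality is dual to the cone over $P/F$. This proves the property.

To make the entries small, append coordinates for $2\gamma_j,4\gamma_j,\dots$, link them by doubling equations, and expand the entries of $A$ in binary. The new cone is isomorphic to the old one. □

We now realize $K_A$ as a normal cone of $C^{=k}_{m,2}$. Call the cell $(i,1)$ of a binary matrix *selected* if $X_{i,1}=0$, and call $(i,2)$ selected if $X_{i,2}=1$. A vertex selects $m-k$ cells in the first column and $k$ in the second. It selects no cell in its *critical row* $\ell$, exactly one cell in each row above $\ell$, and arbitrary cells below $\ell$. As in [8, 9], we put $\ell=m+1$ if the columns coincide. Up to a constant, an objective $c$ equals the total weight $w(X)$ of the selected cells, where $w_{i,1}=-c_{i,1}$ and $w_{i,2}=c_{i,2}$.

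Given *prices* $\theta_1,\theta_2$, the *reduced weight* of cell $(i,r)$ is $w_{i,r}-\theta_r$. Selections with equal column counts can be compared by their reduced weights. In particular, a vertex is optimal among those with critical row $\ell$ if it maximizes the reduced weight in each row, among the choices allowed there.

The idea is to make the optimal prices follow a prescribed staircase as the critical row moves upward. Ties between vertices with the same critical row will copy numbers, and ties between different critical rows will add them.

**The prices.** Substitute $z_j=\gamma_1+\dots+\gamma_j$ and $z_0=0$. Then $K_A$ becomes

$$K=\{z\in\mathbb R^d: 0\le z_1\le\dots\le z_d,\ \ A_i^+z=A_i^-z \text{ for } i\in[R]\}$$

with nonnegative integer row vectors $A_i^\pm$.

An *excursion of height $j$* is the walk $0,1,\dots,j,\dots,1,0$. Form a walk $j_0,\dots,j_{2N}$ that starts with an excursion of height $d$ and then makes, for $i=1,\dots,R$ in turn, $A^-_{i,j}$ excursions of each height $j$. Let $f_i$ be the number of down-steps up to the end of the excursions for equation $i$. We call $\varphi\in\{0,\dots,2N\}$ a *phase*, and write $h_1(\varphi)$ and $h_2(\varphi)$ for the numbers of up-steps and down-steps among the first $\varphi$ steps.

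A step between $j-1$ and $j$ has length $z_j-z_{j-1}$. Let $\pi_1(h)$ and $\pi_2(h)$ be the total lengths of the first $h$ up-steps and down-steps, respectively. The prices of phase $\varphi$ are $\theta_r^\varphi=\pi_r(h_r(\varphi))$. All these quantities are linear in $z$, and

$$\theta_1^\varphi-\theta_2^\varphi=z_{j_\varphi},\qquad \pi_1(j)=z_j\quad(j\le d),\qquad \pi_2(f_i)=z_d+\sum_{i'\le i}A^-_{i'}z. \tag{1}$$

Put $L:=\pi_1(N)=\pi_2(N)$. For $z\in K$, both $\pi_r$ are nondecreasing, and all prices and all $z_j$ lie in $[0,L]$.

**The rows.** Some cells receive a *label* in $\{0,\dots,N\}$, and some are called *heavy*. The matrix has four blocks, listed from top to bottom.

1. *Registers* $0,\dots,d$, in this order. The first cell of each is heavy. Neither cell has a label.
2. *Drivers.* From bottom to top, there are $2M$ rows for each step of the walk in turn. For an up-step, the first cell has label $N$ and the second is heavy. For a down-step, the roles are exchanged.
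3. The *program*, whose rows are *tests* and *additions*. From bottom to top, it begins with a test labeled $(0,0)$ and an addition labeled $(d,N)$. For $i=1,\dots,R$, there follow $A^+_{i,j}$ additions labeled $(j,N)$ for each $j$, and then a test labeled $(0,f_i)$. It ends with a test labeled $(N,N)$.
4. The *ballast*, with $2M$ rows labeled $(h,h)$ for each $h\in[N]$, and $2M(N+1)-1$ rows labeled $(0,0)$.

Here $M$ is three more than the total number of register and program rows.

Let $X^0$ select all heavy cells, nothing in the lowest program row, and the second cell of every other program row. In the ballast, it selects all cells with positive label and $M$ cells with label $0$ in each column. It then selects $4MN+2M$ ballast cells, one more than the number of ballast rows, and hence $m$ cells in total. We define $k$ as the number of cells it selects in the second column. Thus $X^0$ is a vertex of $C^{=k}_{m,2}$.

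Tests, drivers, and registers are the *main rows*. A selection whose critical row is a main row $\ell$ *conforms* to phase $\varphi$ if it obeys two rules.

- **(R1)** Below $\ell$, all cells without label are selected. A cell with label $h$ in column $r$ is selected if $h>h_r(\varphi)$ and is not selected if $h<h_r(\varphi)$.
- **(R2)** Above $\ell$, program rows select their second cell and drivers their heavy cell. Register $j$ selects its first cell if $j>j_\varphi$ and its second cell if $j<j_\varphi$.

Assign phase $\varphi(\ell)=0$ to the tests, phase $2N$ to the registers, and phase $\varphi$ to the lowest driver of step $\varphi+1$. We call these rows *centered*. Let $V_\ell$ be the set of vertices with critical row $\ell$ that conform to $\varphi(\ell)$.

**Lemma 2.** *Let $\ell$ be centered. Every conforming selection outside the ballast that omits at most one labeled driver cell below $\ell$ extends to a member of $V_\ell$. In column $r$, the extension selects some but not all ballast cells with label $h_r(\varphi(\ell))$, and only their number is prescribed. The remaining drivers can be assigned phases such that $V_\ell\ne\emptyset$.*

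*Proof.* Let $\ell$ be any main row, and let $D_r$ count the drivers below $\ell$ with a label in column $r$. Consider a selection of the stated kind for a phase $\varphi$. Outside the ballast, it has $D_r+e_r$ more cells in column $r$ than $X^0$, where $|e_r|<M$. Indeed, only registers, program rows, row $\ell$, and the omitted cell contribute to $e_r$. To conform to $\varphi$, an extension must select exactly

$$\nu_r=M+2Mh_r(\varphi)-D_r-e_r$$

of the at least $2M$ ballast cells with label $h_r(\varphi)$. If $\ell$ is centered and $\varphi=\varphi(\ell)$, then $D_r=2Mh_r(\varphi)$, so $0<\nu_r<2M$.

Now let $\ell$ be another driver of step $\varphi+1$. Outside the ballast, select a labeled cell below $\ell$ if and only if its label is $N$ or exceeds $h_r(\varphi)$. Let register $j$ select its first cell if and only if $j\ge\max\{j_\varphi,j_{\varphi+1}\}$. These choices obey the rules for both $\varphi$ and $\varphi+1$.

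In the column unaffected by the step, $0<\nu_r<2M$. In the other column, $-2M<\nu_r<2M$ for phase $\varphi$, and $\nu_r$ is larger by $2M$ for phase $\varphi+1$. So one of the two phases admits an extension. □

Fix $X^\ell\in V_\ell$ for each main row $\ell$. For any $z\in\mathbb R^d$, define weights $w^z$ by three conditions:

- a cell with label $h$ in column $r$ has weight $\pi_r(h)$;
- in register $j$, the first weight exceeds the second by $z_j$;
- $w^z(X^\ell)=w^z(X^0)$ for every driver and register $\ell$.

In the equation for row $\ell$, the heavy weight of that row occurs once, and the heavy weights of higher rows cancel. The equations therefore determine the heavy weights from bottom to top, as in sequential lifting [13]. In particular, $w^z$ is linear in $z$.

For a program row $\ell$, let $E_\ell$ be the total weight of the first cells of the program rows below it. Cells with label $0$ have weight $0$. Hence every test $\ell$ satisfies

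$$w^z(X^\ell)-w^z(X^0)=E_\ell-w^z_{\ell,2}. \tag{2}$$

By (1), this difference is $\sum_{i'\le i}(A^+_{i'}-A^-_{i'})z$ for the test of equation $i$. It is the corresponding sum over all equations for the last test, and $0$ for the first test. Thus (2) vanishes for all tests if and only if $z$ satisfies the equations of $K$.

**Lemma 3.** *For $z\in K$, every vertex in every $V_\ell$ maximizes $w^z$ over $C^{=k}_{m,2}$.*

*Proof.* Write $w=w^z$. We first show, from bottom to top, that every heavy weight is at least $2L$.

Obtain a selection $Z$ from $X^0$ by selecting all program cells and restoring the column counts with ballast cells of label $0$. It need not be a vertex. The first cells below the last test have total weight $L$, and the first cell of that test has weight $L$. Hence $w(Z)=w(X^0)+2L$.

Let $\ell$ be a driver or a register, and use the prices of $\varphi(\ell)$. In every row other than $\ell$, the reduced weight of $X^\ell$ is at least that of $Z$:

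- In ballast and program rows, (R1) chooses a best subset of cells.
- In a driver, both select the heavy cell, and a cell with label $N$ has nonnegative reduced weight.
- In a register above $\ell$, (R2) chooses a better cell, by (1).
- In a register below $\ell$, the additional cell of $X^\ell$ has weight at least $2L-z_j\ge L$, by induction.

In row $\ell$, the selection $Z$ has the heavy cell and $X^\ell$ has nothing. This cell therefore has reduced weight at least $w(Z)-w(X^\ell)=2L$. As prices are nonnegative, the claim follows.

Consequently, all cells without label have nonnegative reduced weight in every phase, and the heavy cell of a driver is always a better one of its two cells. Program rows lie above a critical main row only in phase $0$. There the prices vanish, and their second weight is at least their first. So (R1) and (R2) make an optimal choice in every row, and all members of $V_\ell$ are optimal among the vertices with critical row $\ell$. Their weight is $w(X^0)$, by the definition of $w^z$ and by (2).

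For the other critical rows, compare with $X^0$ row by row at prices zero. A vertex whose critical row is an addition $\ell$ has weight at most $w(X^0)+E_\ell-L\le w(X^0)$. A vertex whose critical row lies below the program, or equals $m+1$, gains over $X^0$ in no row. □

**Lemma 4.** *If all vertices in all $V_\ell$ maximize $w$, then $w=w^z$ for some $z\in K$, up to adding a constant to each column.*

*Proof.* For each phase $\varphi$, choose a centered row $\ell$ of that phase above the program and below register $j_\varphi$. For $\varphi<2N$ take the lowest driver of step $\varphi+1$, and for $\varphi=2N$ take register $d$. We apply Lemma 2 to these rows.

Exchanging a selected and an unselected ballast cell shows that all ballast cells with label $h$ in column $r$ have a common weight $\omega_r(h)$. Add constants so that $\omega_1(0)=\omega_2(0)=0$.

Any other cell below $\ell$ in column $r$ with label $h_r(\varphi)$ can be exchanged for a ballast cell with that label. So every cell with label $h$ in column $r$ has weight $\omega_r(h)$. For the drivers, use phase $2N$.

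Let $z_j$ be the first weight of register $j$ minus its second weight. Changing the choice in register $j_\varphi$ and compensating in the ballast gives

$$z_{j_\varphi}=\omega_1(h_1(\varphi))-\omega_2(h_2(\varphi)).$$

In particular, $z_0=0$. Each step changes only one of $h_1,h_2$, so induction along the walk yields $\omega_r=\pi_r$. Since also $w(X^\ell)=w(X^0)$ for all main rows, we have $w=w^z$. By (2), $z$ satisfies the equations of $K$.

Finally, let $j\in[d]$ and take one of the above vertices for phase $j-1$. In its first column, replace a selected ballast cell with label $j$ by an unselected one with label $j-1$. The result is a vertex, so optimality gives $\pi_1(j-1)\le\pi_1(j)$, that is, $z_{j-1}\le z_j$. □

For an objective $c$, write $\sigma_i(c):=c_{i,1}+c_{i,2}$.

**Theorem 5.** *Let $A$ be an integer matrix with $d$ columns. There are $m$ and $k$, polynomially bounded in the unary encoding length of $A$, and a face $F$ of $C^{=k}_{m,2}$ such that*

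$$c\mapsto\big(\sigma_j(c)-\sigma_{j+1}(c)\big)_{j\in[d]}$$

*is an isomorphism from the normal cone of $F$, modulo the two column equations, onto $K_A$.*

*In particular, every rational polytope $Q$ is projectively equivalent to a face figure of some $C^{=k}_{m,2}$, with $m$ polynomial in the binary encoding length of the vertices of $Q$.*

*Proof.* Let $F$ be the smallest face containing all $V_\ell$. By Lemmas 3 and 4, its normal cone consists of the $w^z$ with $z\in K$, plus column constants. Register $j$ is row $j+1$, so the displayed map sends $w^z$ to $(z_j-z_{j-1})_{j\in[d]}$. It sends column constants to zero. The construction has $\mathcal O(MN)$ rows, which gives the size bound. The last statement follows from Lemma 1. □

The polytope $C^{=k}_{m,2}$ is a face of the variants with at most or at least $k$ ones per column considered in [8]. For $n\ge3$ it is also isomorphic to a face of $C^{=k}_{m+k,n}$: fix the first $k$ rows to $(1,\dots,1,0,0)$. In these families, every rational polytope thus occurs as a face figure of a face.

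## 3. Two Columns with Row Constraints

The construction above needs rows with two 1-entries. Excluding them changes the answer. Let $m\ge2k$, denote the columns by $x$ and $y$, and write $x(S)=\sum_{i\in S}x_i$. For $\varepsilon\in\{0,1\}$ put

$$\rho_i^\varepsilon:=\min\{\,1-y_i-\varepsilon x_i,\ \ x([i-1])-y_i\,\}.$$

We show that $P_{m,k}$ is described by

$$x,y\ge0,\qquad x([m])=y([m])=k, \tag{3a}$$

$$\rho_i^1\ge0,\qquad i\in[m], \tag{3b}$$

$$y([r])\le\sum_{i\in W}\rho_i^\varepsilon,\qquad \varepsilon\in\{0,1\},\ r\in[m],\ W\subseteq[m]\setminus[r],\ |W|=k+\varepsilon(k-1). \tag{3c}$$

Each constraint stands for the linear inequalities obtained by choosing one term in every minimum. Thus (3b) consists of the row constraints and the column inequalities of [10].

To check (3c) at a vertex, we may assume $y([r])\ge1$. Then $x([r])\ge1$, so $\rho_i^\varepsilon=1-y_i-\varepsilon x_i$ for $i>r$. The inequality follows from $y(W)\le k-y([r])$ and $x(W)\le k-1$. For the converse we use the following form of the constraints.

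**Lemma 6.** *Let $S\subseteq[t]$ and $U\subseteq\{t,\dots,m\}$ be disjoint, let $\varepsilon\in\{0,1\}$, and suppose that $c:=k+\varepsilon(k-1)-|U|\ge-\varepsilon$. Then (3) implies*

$$y(S\cup U)+\varepsilon x(U)-\sum_{\ell<t}\min\{c,|S\setminus[\ell]|\}\,x_\ell\le|U|. \tag{4}$$

*Proof.* If $c=-1$, then $\varepsilon=1$ and $|U|=2k$, and (4) follows from (3a). Otherwise let $S'$ consist of the $\min\{c,|S|\}$ largest elements of $S$. The sum in (4) equals $\sum_{i\in S'}x([i-1])$. If $S'=S$, use (3a) and (3b). If not, use $y\geq0$ and (3c) with $r=\max(S\setminus S')$ and $W=S'\cup U$. □

**Theorem 7.** *For $k\ge1$ and $m\ge2k$, system (3) is a complete description of $P_{m,k}$. It can be separated with $\mathcal O(m\log m)$ arithmetic operations.*

*Proof.* To separate, compute all $\rho_i^\varepsilon$. Then let $r$ decrease, and keep the $k+\varepsilon(k-1)$ smallest values $\rho_i^\varepsilon$ with $i>r$ in a heap, together with their sum.

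For completeness, let $\beta$ be the maximum of an objective $a^\top x+b^\top y$ over $P_{m,k}$. We derive $a^\top x+b^\top y\le\beta$ from (3).

*Step 1: choosing a row.* Consider pairs of binary columns with disjoint supports in the rows $i>\tau$, with no ordering requirement. Let $g_\tau$ and $h_\tau$ be their maximum objective values for column sums $(k,k)$ and $(k-1,k)$, respectively, with value $-\infty$ if there is no such pair. These are transportation problems, so their linear relaxations are integral. With

$$f_i(u,s):=\max\{0,a_i-u,b_i-s\},\qquad D_\tau(u,s):=k(u+s)+\sum_{i>\tau}f_i(u,s),$$

duality gives $g_\tau=\inf D_\tau$ and $h_\tau=\inf(D_\tau-u)$.

If $g_0\le\beta$, then (3a) and (3b) suffice. Otherwise choose $t$ with $g_t\le\beta<g_{t-1}$. Then $m-t\ge2k-1$, so $h_\ell$ is finite for $\ell\le t$. The vertices with critical row $\ell$ show that

$$a_\ell+h_\ell\le\beta,\qquad \ell\le t. \tag{5}$$

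*Step 2: a curve of prices.* For $\tau\in\{t-1,t\}$, let $u_\tau(s)$ be the $k$-th largest of the numbers $\alpha_i(s):=a_i-(b_i-s)^+$ with $i>\tau$. This is a continuous piecewise linear function with slopes $0$ and $1$. Since

$$f_i(u,s)=(b_i-s)^++(\alpha_i(s)-u)^+,$$

the value $u=u_\tau(s)$ minimizes both $D_\tau(u,s)$ and $D_\tau(u,s)-u$. Hence

$$G_\tau(s):=D_\tau(u_\tau(s),s)\qquad\text{and}\qquad H_\tau(s):=G_\tau(s)-u_\tau(s)$$

are convex. They are piecewise linear with integer slopes, and both have slope $k$ for large $s$.

There is a minimizer $s_0$ of $H_t$ such that $G_t(s_0)\le\beta$ and $G_t'\ge1$ to the right of $s_0$. If $G_t$ is bounded below, take its largest minimizer and use $G_t'-1\le H_t'\le G_t'$. Otherwise $G_t'\ge1$ everywhere. Then $H_t$ is nondecreasing and bounded below, so it is constant for small $s$, and any sufficiently small $s_0$ works.

Put $u_0=u_t(s_0)$. As $H_t(s_0)=h_t$, inequality (5) gives

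$$G_t(s_0)+(a_t-u_0)^+\le\beta<g_{t-1}\le G_t(s_0)+f_t(u_0,s_0).$$

Thus $f_t(u_0,s_0)=b_t-s_0>(a_t-u_0)^+$, and $\alpha_t(s_0)<u_0$. Near $s_0$ we therefore have $u_{t-1}=u_t$ and $G_{t-1}(s)=G_t(s)+b_t-s$.

From now on we omit the index $t-1$ from $u$, $G$, and $H$. By convexity, $G'\ge0$ to the right of $s_0$, and $H$ is nonincreasing to the left of $s_0$. Moreover, $\mu:=G(s_0)-\beta$ satisfies

$$0<\mu\le f_t(u_0,s_0)-(a_t-u_0)^+. \tag{6}$$

*Step 3: combining inequalities.* For $i\ge t$ write $f_i(s)=f_i(u(s),s)$. This function has slopes $0$ and $-1$, and is eventually equal to $f_i(\infty)=(a_i-u(\infty))^+$. For $s>s_0$ outside the finitely many breakpoints, put

$$\varepsilon_s=u'(s),\qquad U_s=\{i\ge t:f_i'(s)=-1\},\qquad S_s=\{i<t:b_i>s\}.$$

Then $c_s:=k+\varepsilon_s(k-1)-|U_s|=H'(s)\ge-\varepsilon_s$, so Lemma 6 provides an inequality $I_s$. For large $s$ it reads $0\le0$.

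If $t\in U_s$, we may move $t$ from $U_s$ to $S_s$ before applying the lemma. This subtracts $x([t-1])+\varepsilon_sx_t$ from the left-hand side and $1$ from the right-hand side. The set $\{s>s_0:t\in U_s\}$ has length $f_t(s_0)-f_t(\infty)$, which is at least $\mu$ by (6). We make the move on a subset of length $\mu$, using points with $\varepsilon_s=1$ only after those with $\varepsilon_s=0$ are exhausted.

Integrate the resulting inequalities over $s>s_0$; this is a finite nonnegative combination. Add $x_i+y_i\le1$ with multiplier $f_i(\infty)$ for $i\ge t$, and add the column equations with multipliers $u_0$ and $s_0$. The right-hand side is $G(s_0)-\mu=\beta$. Since $x,y\ge0$, it remains to show that the coefficients dominate $a$ and $b$.

*Step 4: the coefficients.* The coefficient of $y_i$ is $s_0+(b_i-s_0)^+$ for $i<t$, and $s_0+f_i(s_0)$ for $i\ge t$. Both are at least $b_i$.

Let $i\ge t$. Whenever $\varepsilon_s=1$ and $u(s)<a_i$, we have $i\in U_s$. Before the move, the coefficient of $x_i$ is therefore at least

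$$u_0+\big(\min\{a_i,u(\infty)\}-u_0\big)^++(a_i-u(\infty))^+\ge a_i.$$

The move changes this coefficient only if $i=t$ and points with $\varepsilon_s=1$ are used. In that case all remaining points with $t\in U_s$ have $\varepsilon_s=1$. The coefficient is then $u_0+f_t(s_0)-\mu$, which is at least $a_t$ by (6).

Finally, let $\ell<t$, and let $n_s=|S_s\setminus[\ell]|$ before the move. The coefficient of $x_\ell$ is

$$u_0-\mu-\int_{s_0}^\infty\min\{c_s,n_s\}\,ds=\beta-H(s_0)-\int_{s_0}^\infty\min\{c_s,n_s\}\,ds.$$

Bounding $f_i(u,v)$ below by $(b_i-v)^+$ for $\ell<i<t$ gives

$$h_\ell\ge\inf_v\Big(H(v)+\sum_{\ell<i<t}(b_i-v)^+\Big).$$

The expression in parentheses is nonincreasing for $v\le s_0$. For $v\ge s_0$ it equals

$$H(s_0)+\int_{s_0}^vc_s\,ds+\int_v^\infty n_s\,ds\ \ge\ H(s_0)+\int_{s_0}^\infty\min\{c_s,n_s\}\,ds.$$

So the coefficient of $x_\ell$ is at least $\beta-h_\ell$, and this is at least $a_\ell$ by (5). □

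## 4. Balanced Partitioning Orbitopes

Every vertex of $B_{k,n}$ assigns the first row to the first column. Deleting this row and this column identifies $B_{k,2}$ with $\{x\in[0,1]^{2k-1}:x([2k-1])=k\}$, and $B_{k,3}$ with $P_{3k-1,k}$. Theorem 7 thus describes $B_{k,3}$. A fourth column provides a third price, which is enough to restore universality.

**Theorem 8.** *Fix $n\ge4$. Every rational polytope $Q$ is projectively equivalent to a face figure of a face of some $B_{k,n}$, with $k$ polynomial in the binary encoding length of the vertices of $Q$.*

*Proof.* Fixing the first $n-4$ columns to consecutive blocks of top rows reduces the claim to $n=4$. Take $A$ from Lemma 1.

*Step 1: a normal form.* For each row of $A$, append to $\gamma$ two consecutive blocks of copies of its original coordinates. Their multiplicities are given by the positive and the negative part of that row, respectively. Each copy relation, and each row of $A$, now says that two intervals of coordinates have the same sum. Passing to partial sums, we may therefore replace $K_A$ by a cone $K$ defined by $0=z_0\le z_1\le\dots\le z_d$ and equations

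$$z_b-z_a=z_{b'}-z_{a'},\qquad b\le b'. \tag{7}$$

*Step 2: the prices.* We use a face on which each row is either fixed or has a *type* $i\to j$. A row of this type stays in column $i$ or is *moved* to column $j$. An objective assigns a weight to each move. The types we need have the following prices.

| type | $1\to3$ | $3\to4$ | $2\to4$ | $1\to4$ | $3\to2$ | $1\to2$ |
|---|---|---|---|---|---|---|
| price | $p$ | $q$ | $r$ | $p+q$ | $q-r$ | $p+q-r$ |

These prices are differences of column potentials, so all balanced assignments have the same total price. We call the first three types *basic*.

Starting with $p=q=r=0$ in phase $0$, we define phases $1,\dots,N$ by steps of two kinds. Each step raises one of $p,q,r$ so that $p+q-r$ changes from its current value $z_i$ to a new value $z_j$. The step $\mathsf S_j$ raises $q$ if $j\ge i$ and raises $r$ otherwise. The step $\mathsf T_j$, used only for $j\ge i$, raises $p$. Begin with $\mathsf S_1,\dots,\mathsf S_d,\mathsf S_0$, and for each equation (7) append

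$$\mathsf T_d,\ \mathsf S_a,\ \mathsf S_b,\ \mathsf T_{b'},\ \mathsf S_{a'},\ \mathsf S_0.$$

Let $p_0$ be the value of $p$ before these six steps, and put $p_1=p_0+z_d$ and $p_2=p_1+z_{b'}-z_b$. The six resulting values of $q-r$ are

$$-p_0,\quad z_a-p_1,\quad z_b-p_1,\quad z_b-p_1,\quad z_{a'}-p_2,\quad -p_2. \tag{8}$$

The second and fifth agree exactly when (7) holds. On $K$, the second lies between $-p_2$ and $-p_0$. Earlier phases have $q-r\ge-p_0$, and later phases have $q-r\le-p_2$. So in each phase, the difference between $z_a-p_1$ and $q-r$ does not change sign on $K$.

*Step 3: the face.* List the following rows from top to bottom.

1. A row fixed to column 1 and a row fixed to column 2.
2. For $\varphi=N,\dots,1$, *switch* $\varphi$, of type $1\to3$, followed by the *drivers* of phase $\varphi$. These are $2M$ rows of each of the types $1\to4$ and $2\to4$. The weight of a driver is its price in phase $N$.
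3. A row fixed to column 3.
4. *Registers* of type $1\to2$ with weights $z_0,\dots,z_d$, and for each equation a *test* of type $3\to2$ with weight $z_a-p_1$.
5. For each phase $\varphi$, including $0$, and each basic type, $2M$ *ballast* rows. Their weight is their price in phase $\varphi$.
6. Fixed rows, chosen so that the following assignment is balanced: move all ballast of positive phases, $M$ ballast rows of each basic type of phase $0$, and nothing else.

Here $M$ is three more than the number of registers and tests. These restrictions define a face $G$ of some $B_{k,4}$. Its vertices are the balanced assignments in which no driver is moved above the first row assigned to column 3.

In each phase, the reduced weight of every movable row other than a switch is nonnegative throughout $K$ or nonpositive throughout $K$. Call a balanced assignment *standard for $\varphi$* if it moves

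- exactly the drivers of phases at most $\varphi$,
- all ballast of later phases and none of earlier phases,
- registers and tests according to the signs of their reduced weights in phase $\varphi$, with either choice if the reduced weight vanishes on $K$, and
- no switch, except possibly switch $\varphi$.

The effect of any move on the column sums is a combination of the basic moves with coefficients $0,\pm1$. The drivers of one phase have the same total effect as the ballast of one phase. Balance thus requires moving $M-e$ ballast rows of each basic type of phase $\varphi$, where $e$ depends on the type and $|e|<M$. This remains true if we change the decision for one further row. In particular, standard assignments exist both with and without switch $\varphi$.

Let $W_\varphi$ be the weight of a standard assignment for $\varphi$ without the switch. It is linear on $K$. By the signs of the reduced weights, it is the maximum over all balanced assignments that move no switch and no driver of a later phase. Hence $W_\varphi\ge W_0$.

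Give switch $\varphi$ the weight $p^\varphi-(W_\varphi-W_0)$, where $p^\varphi$ is the value of $p$ in phase $\varphi$. This completes an objective $w^z$. The reduced weight of switch $\varphi$ is nonpositive in all later phases. A standard assignment that moves switch $\varphi$ is therefore optimal among the vertices whose first row in column 3 is that switch, and it has weight $W_0$. Standard assignments for phase $0$ are optimal among the remaining vertices. So the maximum of $w^z$ over $G$ is $W_0$.

*Step 4: the normal cone.* Let $F$ be the face of $G$ on which all $w^z$ with $z\in K$ are maximal, and let $w$ be in its normal cone. Exchanges within the ballast of phase $\varphi$ show that its rows of each basic type have a common $w$-weight. Use these weights as the prices of phase $\varphi$ for $w$, and subtract the prices of phase $0$ from all weights.

Consider a driver of phase at most $\varphi$, a register, a test, or a ballast row. Suppose that its reduced weight under $w^z$ in phase $\varphi$ vanishes for all $z\in K$. Changing its decision in a standard vertex, and compensating with ballast of phase $\varphi$, gives another vertex of $F$. So its reduced weight under $w$ vanishes too. Consequently:

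- drivers have their prices of phase $N$;
- each step leaves unchanged the two basic prices that it does not raise;
- $p+q-r$ equals the weight of the current register in every phase.

Let $z_j$ be the $w$-weight of register $j$. Then $z_0=0$, and all prices are those constructed from $z$ in Step 2. The weight of each test equals both the second and the fifth value in (8), which gives (7).

In a standard vertex for phase $j-1$, with $j\in[d]$, exchange a moved ballast row of type $3\to4$ and phase $j$ for an unmoved one of phase $j-1$. Optimality gives $z_{j-1}\le z_j$. Hence $z\in K$. Finally, the standard vertices have equal weight, which determines the weights of the switches. Thus $w=w^z$.

Modulo prices, the normal cone of $F$ in $G$ is therefore isomorphic to $K$. The number of rows is polynomial, and Lemma 1 completes the proof. □

## 5. Complexity Results

Both constructions are efficient, so they also restrict what a description in the original space can look like.

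**Corollary 9.** *Let $m$ and $k$ be part of the input.*

1. *For all positive integers $\alpha_1,\dots,\alpha_d$, some $C^{=k}_{m,2}$ has a facet whose defining inequalities $\langle c,X\rangle\le\beta$ all have $(\sigma_j(c)-\sigma_{j+1}(c))_{j\in[d]}$ equal to a positive multiple of $\alpha$. Here $m$ is polynomial in the binary length of $\alpha$.*
2. *Given a list of vertices of $C^{=k}_{m,2}$, it is NP-hard to decide whether they lie on a common facet with $\sigma_1(c)>\sigma_2(c)>\sigma_3(c)$.*
3. *Membership of a rational point in $C^{=k}_{m,n}$, for fixed $n\ge2$, and in $B_{k,n}$, for fixed $n\ge4$, is P-complete under logspace reductions.*

*Proof.* For 1, let $K_A$ be the ray spanned by $\alpha$, make the entries of $A$ small as in Lemma 1, and apply Theorem 5. The face $F$ is then a facet.

The proof of Lemma 4 uses the optimality of only polynomially many vertices: the $X^\ell$, the vertex $X^0$, and those in the exchange arguments that lie in the sets $V_\ell$. So $F$ is the smallest face containing this list. Each listed vertex is specified by comparing labels and counting rows, and can be written down in logarithmic space.

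For 2, let $A$ be the incidence matrix of a digraph. The facets containing $F$ correspond to the extreme rays of $K_A$, that is, to the simple directed cycles. The condition asks for a cycle through the first two arcs, which is NP-hard to decide [5].

For 3, optimization is polynomial over $C^{=k}_{m,n}$ by [8]. It is polynomial over $B_{k,n}$ for fixed $n$, by enumerating the first row of each column and solving transportation problems. Hence membership is in P [6].

Linear feasibility is P-hard [3]. By homogenization, binary expansion, and closure of P under complement, so is deciding whether $\gamma_1$ vanishes on $K_A$, for $A$ with entries in $\{0,\pm1,2\}$. Let $\bar X$ be the average of the listed vertices; it lies in the relative interior of $F$. Let $\Delta$ have first row $(1,1)$, second row $(-1,-1)$, and zeros elsewhere. Then $\langle c,\Delta\rangle=\sigma_1(c)-\sigma_2(c)$. For sufficiently small $\delta>0$, Theorem 5 gives

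$$\bar X+\delta\Delta\in C^{=k}_{m,2}\quad\Longleftrightarrow\quad\gamma_1=0\text{ on }K_A.$$

A 0/1-polytope has a description with integer coefficients of polynomial bit length, and $\bar X$ has a polynomially bounded denominator. So $\delta=2^{-\operatorname{poly}(m)}$ suffices, and the point is computable in logarithmic space.

For $B_{k,4}$, use the vertices of $F$ from Step 4 of Theorem 8, and let $\Delta$ be the move of register $1$ minus the move of register $0$. Larger $n$ are covered by the face embeddings above. □

## 6. Conclusions

Column sums make the facets of the two-column orbitope universal, although optimization remains easy. Unless $\mathrm P=\mathrm{NC}$, no complete description of $C^{=k}_{m,2}$, or of $B_{k,n}$ for a fixed $n\ge4$, can be checked in polylogarithmic parallel time with polynomially many processors. For the polytope $P_{m,k}$ used in [8], on the other hand, system (3) gives the same bound as an exact extended formulation without additional variables. Its performance in branch-and-cut remains to be tested.

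Our universality constructions let $k$ grow. We leave open the facet structure of $C^{=k}_{m,n}$ for fixed $k\ge2$.

## References

[1] L. J. Billera and A. Sarangarajan. All 0-1 polytopes are traveling salesman polytopes. *Combinatorica*, 16:175–188, 1996.

[2] J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization*, 17:806–821, 2006.

[3] D. Dobkin, R. J. Lipton, and S. Reiss. Linear programming is log-space hard for P. *Information Processing Letters*, 8:96–97, 1979.

[4] Y. Faenza and V. Kaibel. Extended formulations for packing and partitioning orbitopes. *Mathematics of Operations Research*, 34:686–697, 2009.

[5] S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10:111–121, 1980.

[6] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

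[7] A. Gupte. Convex hulls of superincreasing knapsacks and lexicographic orderings. *Discrete Applied Mathematics*, 201:150–163, 2016.

[8] C. Hojny, M. E. Pfetsch, and A. Schmitt. Extended formulations for column constrained orbitopes. Optimization Online, preprint 6092, June 2017.

[9] V. Kaibel and A. Loos. Finding descriptions of polytopes via extended formulations and liftings. In A. R. Mahjoub, editor, *Progress in Combinatorial Optimization*. Wiley, 2011.

[10] V. Kaibel and M. E. Pfetsch. Packing and partitioning orbitopes. *Mathematical Programming*, 114:1–36, 2008.

[11] R. M. Karp and C. H. Papadimitriou. On linear characterizations of combinatorial optimization problems. *SIAM Journal on Computing*, 11:620–632, 1982.

[12] A. Loos. *Describing orbitopes by linear inequalities and projection based tools*. PhD thesis, Universität Magdeburg, 2011.

[13] M. W. Padberg. On the facial structure of set packing polyhedra. *Mathematical Programming*, 5:199–215, 1973.

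[14] G. M. Ziegler. *Lectures on Polytopes*. Springer, 1995.
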